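# Exact sampling of determinantal point processes from one tangent plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Dereziński, Calandriello and Valko showed that a determinantal point process (DPP) on $n$ items, with fixed or expected size $k$, can be sampled exactly in $\mathrm{poly}(k)$ time after $n\cdot\mathrm{poly}(k)\,\mathrm{polylog}(n)$ preprocessing. We give a short, elementary proof of this theorem. Every tangent plane to the logarithm of the generating polynomial yields an exact rejection sampler. To find a plane that makes the sampler fast, we repeatedly pick an item with a small marginal and toss a coin to double its weight or delete it. The analysis uses one scalar potential function and Markov's inequality. It needs no Nyström approximation, leverage score sampling theorem or matrix concentration, and the same argument covers DPPs and $k$-DPPs. In both cases the preprocessing takes $O(nk^6\log\frac1\delta)$ time with probability $1-\delta$, with no factor of $\log n$.

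## 1 Introduction

Let $\mathbf L$ be a positive semi-definite (psd) $n\times n$ matrix, and let $\mathbf L_S$ be its principal submatrix indexed by $S\subseteq[n]=\{1,\dots,n\}$. The distribution $\mathrm{DPP}(\mathbf L)$ is given by
$$\Pr(S)\propto\det(\mathbf L_S).$$
For $1\le k\le\mathrm{rank}(\mathbf L)$, conditioning on $|S|=k$ gives $k\text{-}\mathrm{DPP}(\mathbf L)$. For the unconditioned process we put $k=\max\{1,\mathbb E|S|\}$, and this number is not given to the algorithm. The classical sampler diagonalizes $\mathbf L$ in $O(n^3)$ time. The main theorem of [DCV19] says that, for small $k$, exact sampling is possible without reading most of $\mathbf L$. We prove it in the following form.

**Theorem 1.** *Given access to the entries of a psd $n\times n$ matrix $\mathbf L$ and $\delta\in(0,\frac12]$, there is an algorithm that produces i.i.d. sets $S_1,S_2,\dots$ distributed exactly as $\mathrm{DPP}(\mathbf L)$, or as any prescribed $k\text{-}\mathrm{DPP}(\mathbf L)$. Each of the following bounds holds with probability at least $1-\delta$:*

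*a) $S_1$, including preprocessing, takes $O\big(nk^6\log\frac1\delta+\log^4\frac1\delta\big)$ time;*

*b) any given later $S_i$ takes $O\big(k^6\log\frac1\delta+\log^4\frac1\delta\big)$ time.*

*Moreover, outside a single preprocessing event of probability at most $\delta$, all later samples take expected time $O(k^6)$ each.*

For DPPs, [DCV19] gives the same bound in (b) and $O(nk^6\log^2\frac n\delta+k^9\log^3\frac n\delta+k^3\log^4\frac n\delta)$ in (a). Table 1 compares the bounds for $k$-DPPs and the tools that the proofs need.

| | first $k$-DPP sample | tools beyond the classical sampler |
|---|---|---|
| [DCV19] | $nk^{10}+k^{15}$ | regularized DPPs, fast ridge leverage score sampling, spectral bounds for Nyström approximation, concentration and mode of the sample size |
| [CDV20] | $(\beta nk^6+k^9)\sqrt k$ | regularized DPPs, fast ridge leverage score sampling, spectrally accurate dictionaries, Poisson binomial estimates |
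| **this paper** | $nk^6$ | Lemma 1 (standard, proved in Appendix A), Jensen's and Markov's inequalities |

*Table 1: Exact samplers for a general psd kernel, up to logarithmic factors. In [CDV20], $\beta\le1$ is the data-dependent fraction of items inspected.*

The proof works with one polynomial, which describes both kinds of process.

**Definition 1.** Put $c_S=\det(\mathbf L_S)$, except that for a $k$-DPP we put $c_S=0$ when $|S|\ne k$. The *generating polynomial* is
$$g(w)=\sum_{S\subseteq[n]}c_Sw^S,\qquad w^S=\prod_{i\in S}w_i .$$
For a weight vector $w\ge0$ with $g(w)>0$, define the distribution $\mu_w(S)=c_Sw^S/g(w)$.

The target is $\mu_{\mathbf 1}$, where $\mathbf 1$ is the all-ones vector. Computations with $\mu_w$ are cheap when $w$ is sparse, and the algorithm uses two vectors with $O(k^2)$ nonzero entries:
$$\mathbf 1\ \xrightarrow{\ \text{double or delete (once)}\ }\ v\ \xrightarrow{\ \text{rejection sampling}\ }\ w\ \xrightarrow{\ \text{classical sampler}\ }\ S\sim\mu_w .$$
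Since $\log g$ is concave, its tangent plane at $v$ supplies the upper bound needed for rejection sampling. The acceptance rate is governed by a single number, the gap between that plane and $\log g$ at $\mathbf 1$. So $v$ does not have to approximate any matrix. Because $g$ is *multi-affine* (of degree at most one in each variable), bounding the gap reduces to bounding the variance of $g(v)$.

**Related work.** Exact sampling through an intermediate i.i.d. sample comes from [DWH18, Der19]. For a DPP, Algorithm 1 below is essentially the Poisson rejection sampler of [DCV19], in the version of [CDV20] that uses a weighted dictionary. Both papers obtain its input from ridge leverage score sampling, and both reach $k$-DPPs by searching for a rescaling of $\mathbf L$. They contain the only earlier proofs we know for general kernels. Other samplers with sublinear cost per sample are approximate [AD20, ALV22] or start from a low-rank factorization [Der19, BTA23].

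Log-concavity is used in [AD20] to bound the partition function of an intermediate sample, and [ALV22] overestimates marginals by restricting to a subset. The double-or-delete move is from Pachocki [Pac16], who credits Peng with suggesting fair coins. It belongs to the resparsification approach of [KL13, KPPS17], adapted to kernels in [CLV17], where the goal is spectral approximation and the tool is matrix concentration. Second moments of sparsified determinants are studied for graphs in [DPPR17]. Our contribution is the scalar analysis in Theorem 3 and the selection rule in Section 4. Together they replace both the spectral machinery and the reduction for $k$-DPPs.

## 2 Exact sampling using any tangent plane

**Notation.** Vector inequalities are entrywise, and $\mathbf e_i$ is the $i$th standard basis vector. For $w\ge0$ with $g(w)>0$, let
$$\ell(w)=\nabla\log g(w),\qquad \pi_i(w)=w_i\ell_i(w),\qquad \kappa(w)=\sum_i\pi_i(w).$$
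Thus $\pi_i(w)=\Pr(i\in S)$ and $\kappa(w)=\mathbb E|S|$ for $S\sim\mu_w$.

We use the customary exact real-number model, implicit in [DCV19]. Reading an entry, performing a scalar operation or drawing a uniform variable costs $O(1)$, and an $r\times r$ eigendecomposition costs $O(r^3)$. A Poisson variable with value $t$ is generated in $O(1+t)$ time. An alias table, built in $O(n)$ time, gives draws from a fixed distribution on $[n]$ in $O(1)$ time each [Vos91].

The only result about DPPs that we import is the classical cubic-time algorithm.

**Proposition 1** ([HKPV06, KT12]; see also [BTA23]). *For a DPP or $k$-DPP with an $r\times r$ psd kernel, the normalizing constant can be computed in $O(r^3)$ time. If it is positive, all singleton marginals and an exact sample can be obtained in $O(r^3)$ time.*

Apply this to the kernel $[\sqrt{w_iw_j}\,L_{ij}]$ on the support of $w$. If $w$ has $r$ nonzero entries, we get $g(w)$, the marginals $\pi_i(w)$ and a sample from $\mu_w$ in $O(1+r^3)$ time.

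We also use two standard properties of $g$. For a DPP they say that $\log\det$ is concave and that matrix inversion reverses the psd order. Appendix A gives a complete proof for both processes.

**Lemma 1.** *Let $v,w\ge0$ and $g(v)>0$.*

*a) $g(w)\le g(v)\,e^{\langle\ell(v),\,w-v\rangle}$.*

*b) If $w\ge v$, then $\ell(w)\le\ell(v)$ and $\kappa(w)\ge\kappa(v)$.*

The tangent plane at $v$ is summarized by two numbers. The first controls the number of rejections, and the second controls the size of the intermediate sample.

**Definition 2.** For $v\ge0$ with $g(v)>0$, let
$$U(v)=g(v)\,e^{\langle\ell(v),\,\mathbf 1-v\rangle},\qquad s(v)=1+\langle\ell(v),\mathbf 1+v\rangle .$$

For every such $v$,
$$U(v)\ge g(\mathbf 1)\qquad\text{and}\qquad s(v)\ge k. \tag{1}$$
The first bound is Lemma 1(a). The second follows from Lemma 1(b), which gives
$$\kappa(\mathbf 1)\le\kappa(\mathbf 1+v)=\langle\ell(\mathbf 1+v),\mathbf 1+v\rangle\le\langle\ell(v),\mathbf 1+v\rangle .$$

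> **Algorithm 1** (sampling)
>
> **input:** $\ell=\ell(v)$, $U=U(v)$, $s=s(v)$ and $z=\sum_i\ell_i$
>
> 1. Draw $t\sim\mathrm{Poisson}(sz\,e^{1/s})$, then draw $t$ i.i.d. indices with probabilities $\ell_i/z$.
> 2. Let $N_i$ be the number of draws of $i$. Set $w_i=N_i/(s\ell_i)$ if $N_i>0$, and $w_i=0$ otherwise.
> 3. With probability $g(w)\,e^{z-t/s}/U$, accept and **return** $S\sim\mu_w$. Otherwise go to step 1.

**Theorem 2.** *For every $v\ge0$ with $g(v)>0$, Algorithm 1 returns $S\sim\mu_{\mathbf 1}$. Each round accepts with probability at least $g(\mathbf 1)/(eU)$.*

**Proof.** We have $\langle\ell,w\rangle=t/s$, so Lemma 1(a) reads $g(w)\le Ue^{t/s-z}$. Hence step 3 uses a valid probability.

The counts $N_i$ are independent Poisson variables with means $s\ell_ie^{1/s}$. If $N\sim\mathrm{Poisson}(\nu)$, then $\mathbb E[x^N]=e^{\nu(x-1)}$ and $\mathbb E[Nx^N]=\nu x\,e^{\nu(x-1)}$. Taking $x=e^{-1/s}$ gives, whenever $\ell_i>0$,
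$$\mathbb E\big[w_ie^{-N_i/s}\big]=\mathbb E\big[e^{-N_i/s}\big]=e^{-s\ell_i(e^{1/s}-1)} .$$
Indices with $\ell_i=0$ can be ignored. They are never drawn, and Lemma 1(b) gives $\partial_ig(\mathbf 1+v)=0$, so $c_S=0$ for all $S\ni i$. Multiplying over $i$, a round accepts and returns a given set $S$ with probability
$$\frac{c_Se^z}{U}\,\mathbb E\big[w^Se^{-t/s}\big]=\gamma\,\frac{c_S}{U},\qquad\text{where }\ \gamma=e^{z-sz(e^{1/s}-1)} .$$
This is proportional to $c_S$, and its sum over $S$ is $\gamma\,g(\mathbf 1)/U$. Since $s\ge\max\{1,z\}$, we have $e^{1/s}\le1+1/s+1/s^2$ and so $\gamma\ge e^{-z/s}\ge1/e$. ∎

Given $v$, repeated calls are i.i.d. with a law that does not depend on $v$. They are therefore i.i.d. unconditionally, even if $v$ is random.

## 3 A tangent plane for fast sampling

**The cost of a sample.** Algorithm 1 is fast once both bounds in (1) are tight up to a constant.

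**Lemma 2.** *Suppose that $U\le120\,g(\mathbf 1)$ and $s\le120k$, and that an alias table for $\ell$ is available. Then Algorithm 1 takes expected time $O(k^6)$. For $\delta\le\frac12$, it takes time $O(k^6\log\frac1\delta+\log^4\frac1\delta)$ with probability at least $1-\delta$.*

**Proof.** With $w$ stored as a sparse vector, a round costs $O(1+t^3)$, where $t$ is Poisson with mean $\nu\le es^2=O(k^2)$. It accepts with probability at least $1/(120e)$. This gives the expected time. Except with probability $\delta/2$, there are at most $J=O(\log\frac1\delta)$ rounds. Since $\mathbb E[e^t]\le e^{2\nu}$, except with probability $\delta/2$ each of the first $J$ rounds has $t\le2\nu+\log(2J/\delta)=O(k^2+\log\frac1\delta)$. ∎

**Finding the plane.** We thin out the vector $\mathbf 1$ while looking at only $m$ items at a time. For a $k$-DPP we require $m>k$, and we first relabel the items so that $\det(\mathbf L_{[k]})>0$. Such $k$ items are found by $k$ steps of pivoted Cholesky elimination, in $O(nk^2)$ time.

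> **Algorithm 2** (double or delete)
>
> **input:** $\mathbf L$ and a positive integer $m$
>
> 1. Set $v=\mathbf 1$.
> 2. While $v$ has more than $m$ nonzero entries and fewer than $20n$ coins have been tossed:
>    - let $u$ be $v$ with all but its first $m$ nonzero entries set to zero;
>    - choose $i$ in the support of $u$ with the smallest $\pi_i(u)$;
>    - toss a fair coin to replace $v_i$ by $2v_i$ or by $0$.
> 3. If $v$ has at most $m$ nonzero entries, **return** $v$, $\ell(v)$, $U(v)$ and $s(v)$. Otherwise **fail**.

The truncation $u$ of the current vector always satisfies $g(v)\ge g(u)>0$, so every step is well defined. For a DPP this is clear, because $g\ge1$. For a $k$-DPP it holds initially by the relabeling. Deleting $i$ multiplies $g(u)$ by $1-\pi_i(u)\ge1-k/m>0$, and neither doubling a weight nor bringing in the next item can decrease $g(u)$.

**Theorem 3.** *Algorithm 2 takes $O(nm^3)$ time. If $m\ge2400k^2$, then with probability at least $\frac12$ it returns $v$ with*
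$$U(v)\le2\,g(\mathbf 1)\qquad\text{and}\qquad s(v)\le60k .$$

**Proof.** Each iteration costs $O(m^3)$ by Proposition 1. So does each of the $n$ final numbers $\ell_i(v)=g(v+\mathbf e_i)/g(v)-1$. This proves the time bound.

For the analysis, divide $g$ by a constant so that $g(\mathbf 1)=1$, and track
$$Z=g(v),\qquad Y_j=v_j\,\partial_jg(v)=Z\pi_j(v),\qquad Y=\sum_jY_j=Z\kappa(v).$$
Initially $Z=1$ and $Y\le k$. In the analysis only, freeze the process as soon as $Y>10k$. Unconditional expectations below refer to the final state of this stopped process, which has at most $20n$ steps.

A toss changes one coordinate and preserves its conditional mean. Therefore, for every multi-affine polynomial $h$,
$$h(v)\text{ is a martingale, and }\ \mathbb E[h(v)]=h(\mathbf 1). \tag{2}$$
This applies in particular to $Z$, $Y_j$ and $Y$.

*Step 1: the variance of $Z$.* Since $u\le v$, Lemma 1(b) shows that the chosen index satisfies
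$$\pi_i(v)\le\pi_i(u)\le\kappa(u)/m\le\kappa(v)/m .$$
Hence $Y_i\le Y/m\le\theta$ before every toss, where $\theta=10k/m$. The function $\varphi(y)=\theta y/(\theta+y)$ is concave for $y\ge0$, with $0\le\varphi(y)\le y$, and
$$\varphi(y)-\tfrac12\varphi(2y)=\frac{\theta y^2}{(\theta+y)(\theta+2y)}\ge\frac{y^2}{6\theta}\qquad\text{for }0\le y\le\theta .$$
Consider the potential
$$\Phi=Z^2+6\theta\sum_j\varphi(Y_j).$$
A toss at $i$ sends $Z$ to $Z\pm Y_i$, which raises $Z^2$ by $Y_i^2$ on average. It sends $Y_i$ to $2Y_i$ or $0$, which lowers $6\theta\varphi(Y_i)$ by at least $Y_i^2$ on average. By (2) and Jensen's inequality, no other term increases on average. So $\Phi$ is a supermartingale, and it starts at a value at most $1+6\theta k$. Since $\mathbb E[Z]=1$,
$$\mathbb E\big[(Z-1)^2\big]=\mathbb E[Z^2]-1\le6\theta k=\frac{60k^2}{m}\le\frac1{40}. \tag{3}$$

*Step 2: from the variance to the plane.* By Definition 2,
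$$Z\log U(v)=Z\log Z+\langle\nabla g(v),\mathbf 1-v\rangle,\qquad Z\,s(v)=Z+\langle\nabla g(v),\mathbf 1+v\rangle .$$
Both inner products are multi-affine in $v$, because $\partial_jg$ does not involve $v_j$. By (2), their expectations equal their values at $\mathbf 1$, which are $0$ and $2\kappa(\mathbf 1)$. Using $Z\log Z\le Z^2-Z$ and (3), we get
$$\mathbb E\big[Z\log U(v)\big]\le\frac1{40},\qquad\mathbb E\big[Z\,s(v)\big]\le3k .$$
Both random variables are nonnegative by (1).

*Step 3: Markov's inequality.* Let $T$ be the number of tosses. Each toss deletes an item with probability $\frac12$, and there are only $n$ items, so $\mathbb E[T]\le2n$. Consequently each of the five events
$$Y>10k,\qquad T\ge20n,\qquad(Z-1)^2>\tfrac14,\qquad Z\log U(v)>\tfrac14,\qquad Z\,s(v)>30k$$
has probability at most $\frac1{10}$. With probability at least $\frac12$, none of them occurs. In that case the process was neither frozen nor cut off by the limit on tosses, so Algorithm 2 returns its final state $v$. Also $Z\ge\frac12$, which gives $\log U(v)\le\frac12$ and $s(v)\le60k$. ∎

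## 4 From constant to high probability, without knowing $k$

It remains to choose $m$ and to recognize a good run, although $g(\mathbf 1)$ and possibly $k$ are unknown. The bounds (1) settle both questions, because they hold for every run.

**Proof of Theorem 1.** Let $C=2400$ and $R=\lceil\log_2(30/\delta)\rceil$. Start with $m=1$ for a DPP and $m=2k$ for a $k$-DPP. In each stage, run Algorithm 2 independently $R$ times, and select the returned vector $v$ with the smallest product $U(v)s(v)$. Stop if $m\ge Cs(v)^2$. Otherwise, or if all runs failed, double $m$ and begin a new stage. After stopping, build the alias table for $\ell(v)$ and draw all samples with Algorithm 1.

The search always ends, because once $m\ge n$ every run returns the same vector $\mathbf 1$. By Theorem 2 and the remark after it, the samples are exact and independent whichever $v$ is selected.

By (1), the search cannot stop while $m<Ck^2$. Consider the 15 stages with $Ck^2\le m<2^{15}Ck^2$. By Theorem 3, except with probability $15\cdot2^{-R}\le\delta/2$, each of these stages that is executed selects a vector with
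$$U(v)\,s(v)\le120\,k\,g(\mathbf 1).$$
By (1), such a vector satisfies both $U(v)\le120\,g(\mathbf 1)$ and $s(v)\le120k$. The last of the 15 stages has $m\ge2^{14}Ck^2\ge C(120k)^2$, so the search stops in one of them.

On this event the final $m$ is $O(k^2)$. The stage costs $O(Rnm^3)$ form a geometric series with sum $O(nk^6\log\frac1\delta)$. The selected vector meets the conditions of Lemma 2, and applying that lemma with $\delta/2$ gives (a), (b) and the expected time bound. ∎

**Discussion.** The algorithm treats the two processes differently only in its initialization and in the small-instance routine of Proposition 1. In particular, a $k$-DPP needs no rescaling of $\mathbf L$ and no rejection on the sample size. The constants were chosen to keep the proof short, and we make no claim about practical speed. Unlike [CDV20], the preprocessing always inspects every item.

## A Proof of the standard properties of $g$

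The arguments below are classical; see [Går59, BBL09, AOR16].

**Proof of Lemma 1.** The inequalities involve functions that are continuous in $(\mathbf L,v,w)$ under the stated hypotheses. We may therefore assume that $\mathbf L$ is positive definite and that $v,w$ have positive entries. For (a), it is enough to show that $\log g$ is concave on the positive orthant.

Write $\mathbf L=\mathbf B\mathbf B^\top$, where $\mathbf B$ is real and invertible with rows $\mathbf b_j^\top$, and put $\mathbf M(w)=\sum_jw_j\mathbf b_j\mathbf b_j^\top$. This matrix is similar to $\mathrm{diag}(w)\mathbf L$, so expanding in principal minors gives
$$\det\big(x\mathbf I+\mathbf M(w)\big)=\sum_Sx^{n-|S|}\det(\mathbf L_S)\,w^S. \tag{4}$$

*The DPP.* Here $g(w)=\det\mathbf A$ with $\mathbf A=\mathbf I+\mathbf M(w)$, so (a) is the concavity of $\log\det$. Also $\ell_j(w)=\mathbf b_j^\top\mathbf A^{-1}\mathbf b_j$ and $\kappa(w)=\mathrm{tr}(\mathbf I-\mathbf A^{-1})$. Increasing $w$ decreases $\mathbf A^{-1}$ in the psd order, which gives (b).

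*The $k$-DPP.* Here $\kappa\equiv k$, so only the concavity of $\log g$ and the monotonicity of $\ell$ need proof. Let $\mathbb H$ be the open upper half-plane. We first show that $g$ has no zero in $\mathbb H^n$. For $\zeta\in\mathbb H^n$, the matrix $\mathbf M(\zeta)$ has symmetric real part and positive definite imaginary part. An eigenvalue with unit eigenvector $\mathbf q$ equals $\mathbf q^*\mathbf M(\zeta)\mathbf q$, so it lies in $\mathbb H$. Thus, at $w=\zeta$, all roots $x$ of (4) lie in the open lower half-plane. By the Gauss–Lucas theorem, so do the roots of its $(n-k)$th derivative. The value of that derivative at $0$, which is $(n-k)!\,g(\zeta)$, is therefore nonzero.

For (a), fix a positive $w$ and any $h\in\mathbb R^n$. The real polynomial $x\mapsto g(xw+h)$ has no root in $\mathbb H$, so it equals $g(w)\prod_{j=1}^k(x+r_j)$ with all $r_j$ real. By homogeneity, $g(w+yh)=g(w)\prod_j(1+yr_j)$. Hence the second derivative of $\log g$ at $w$ along $h$ is $-\sum_jr_j^2\le0$.

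For (b), let $\zeta\in\mathbb H^n$ and $\ell_j=\partial_jg/g$. If $\ell_j(\zeta)\ne0$, then $\zeta-\mathbf e_j/\ell_j(\zeta)$ is a zero of $g$, because $g$ is affine in its $j$th variable. This zero lies outside $\mathbb H^n$, which forces $\mathrm{Im}\,(1/\ell_j(\zeta))>0$. So $\mathrm{Im}\,\ell_j\le0$ throughout $\mathbb H^n$. For positive $w,h$ and $\varepsilon\downarrow0$, we obtain
$$0\ge\mathrm{Im}\,\ell_j(w+\mathrm i\varepsilon h)=\varepsilon\langle\nabla\ell_j(w),h\rangle+O(\varepsilon^2).$$
Since $h$ is an arbitrary positive vector, $\nabla\ell_j\le0$ on the positive orthant. ∎
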